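# A tower lower bound for Probability Collectives with arbitrary choice of temperature parameters

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Teams of agents that allocate sensors or schedule tasks often have to maximise a shared reward without a central controller. Such a problem is a partnership game. Probability Collectives [1] approach it by annealing: each agent moves its distribution over actions towards a Boltzmann response to the others while a temperature is lowered.

Smyrnakis and Leslie [2] let each agent adapt its own temperature. They state that the algorithm then converges to the set of local maxima. Their argument identifies it with generalised weakened fictitious play [3], which converges to the set of Nash equilibria. No convergence time is given, and it is natural to ask whether one can be added, perhaps with a better rule for the temperatures.

Several related algorithms are known to be slow in partnership games. Fictitious play converges [4] but can take exponential time [5], and with two agents and $m$ actions it can take $2^{\Omega(m\log m)}$ steps [6]. The closest work to ours is by Anagnostides, Panageas, Patris and Sandholm [7]. They extend the last bound to follow the regularised leader, including exponential weights, with learning rates $t^{-c}$, $0\le c<1$. They also prove a bound $2^{\Omega(2^n)}$ for fictitious play with $n$ agents. These are the strongest lower bounds we know for this family of algorithms in partnership games.

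In this paper we show that Probability Collectives can need a tower of exponentials whose height is almost the number of actions. The example has two agents with actions $0,\dots,m$, where $m\ge600$. Its reward is $-\min(j,l)$, with the sign of the last diagonal entry reversed. Expectations are computed exactly, as in [2]. We prove the following.

- From nearly uniform distributions, with step sizes at most $1/2$, no choice of temperatures brings the agents near the optimum before a time that is a tower of height $m-O(\sqrt{m\log m})$. The temperatures may be adaptive, may rise and fall, and may differ between the agents.
- From the uniform distribution and a common initial temperature, with step sizes such as $1/(t+1)$, the algorithm of [2] does converge to the optimum. It takes a tower of height $(1+o(1))m$, and it is far from equilibrium at some time of that size.
- With the same step sizes, one fixed temperature schedule comes close to the optimum from every initial state within a tower of height $(1+o(1))m$. The height in the first statement is therefore asymptotically exact for this game.

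So no bound consisting of a fixed number of exponentials can be added to the theorem of [2], even for two agents with integer rewards in $[-m,m]$. For Nash equilibria our bound concerns the time after which the process *stays* near equilibrium. The smaller bounds of [6, 7] also apply to the first visit to an approximate equilibrium, about which we make no claim. For local maxima, a variant of the game gives the tower bound for the first visit too.

## 2 Probability Collectives

We consider two agents with the same actions and a symmetric reward matrix $G$, so that the expected reward is $E_q(G)=q_1^{\mathsf T}Gq_2$. The Boltzmann response to a distribution $p$ at inverse temperature $b\ge0$ is

$$k(p,b)(j)=\frac{e^{b(Gp)_j}}{\sum_l e^{b(Gp)_l}}.\tag{1}$$

Agent $i$ updates its distribution by

$$q_i^{t+1}=(1-\alpha^{t+1})q_i^t+\alpha^{t+1}k(q_{-i}^t,b_i^t).\tag{2}$$

The adaptive rule of [2] is

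$$b_i^{t+1}=b_i^t+\frac{\gamma\,(r-S(q_i^t))}{(b_i^t)^2},\tag{3}$$

where $S$ is Shannon's entropy, $0<\gamma<1$, and $r$ is the number of actions multiplied by $1/e+\epsilon$ for some $\epsilon>0$. For our convergence times we will assume that, for a fixed $a\in(1/3,1]$,

$$\frac1{t+1}\le\alpha^t\le\min\Big\{\frac12,\;t^{-a}\Big\}\qquad(t\ge1).\tag{4}$$

From now on $m\ge600$, the actions are $0,\dots,m$, and

$$G(j,l)=\begin{cases}m&\text{if }j=l=m,\\-\min(j,l)&\text{otherwise.}\end{cases}\tag{5}$$

The unique optimum is $(m,m)$, and no other entry is positive. Apart from that entry this is a best-shot game [8] without costs.

Let $k=k(p,b)$ and $\xi=bp$. Subtracting rows of $G$ gives

$$\ln\frac{k(j-1)}{k(j)}=\sum_{l\ge j}\xi_l\qquad(1\le j<m),\tag{6}$$

$$\ln\frac{k(j)}{k(m)}=\sum_{j<l<m}(l-j)\xi_l-(m+j)\xi_m\qquad(0\le j<m).\tag{7}$$

A continuous relation like (6) is used for minimum-effort games in [9]. These identities show that $k(0)\ge\dots\ge k(m-1)$ and $k(m-1)\le k(m)$. By (7) we also have

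$$1-k(m)\le me^{-mb/2}\le\frac1{4b}\qquad\text{if }p(m)\ge\tfrac34\text{ and }b\ge1.\tag{8}$$

Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=e^{\mathrm{tow}(n)}$, and let $\ln^*m$ be the least $n$ with $\mathrm{tow}(n)\ge m$. Our bounds use the numbers

$$d=\lceil9\sqrt{m\ln m}\,\rceil,\qquad h=m-d,\qquad H=m+\ln^*m+2,\qquad\beta=\mathrm{tow}(H).$$

Both $h$ and $H$ are $(1+o(1))m$, and $h\ge42$. Since $\beta\ge\exp(\exp(e^m))$, we have

$$8^{2m+2}\,m\ln\beta\le\beta.\tag{9}$$

## 3 A lower bound for Probability Collectives

When the temperatures are arbitrary, the process need not stay near the fixed points of (1). An agent may cool suddenly, reheat, or wait for its partner. A lower bound must therefore restrict every state that can be reached.

We call a distribution *nearly uniform* if its largest probability is at most twice its smallest.

**Theorem 1.** *In the game (5), let the agents start from nearly uniform distributions and follow (2). Let each agent choose its own inverse temperatures $b_i^t\ge0$ and its own step sizes in $[0,1]$, in any way. Suppose that at time $t$ either $E_{q^t}(G)\ge1$ or $q_i^t(m)>4/d$ for some $i$. Then an inverse temperature greater than $\mathrm{tow}(h)$ has been used. If all step sizes are at most $1/2$, then also*

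$$t>\mathrm{tow}(h).$$

*Proof.* We will construct a half-space that contains the initial distributions and is preserved by the Boltzmann response, except in extreme circumstances. Convexity will then take care of the step sizes.

Let $T_h=m^2$ and $T_{j-1}=e^{T_j}$ for $1\le j\le h$. Define

$$w_j=T_j^{-2}\quad(0\le j\le h),\qquad w_j=\frac{4(j-h)}{d(d-1)}\quad(h<j<m),$$

and let $C$ be the set of distributions $p$ with

$$p(m)\le\sum_{j<m}w_j\,p(j).\tag{10}$$

The weights with $j>h$ sum to 2, so $C$ contains every nearly uniform distribution. All weights are at most $4/d$, so $p(m)\le4/d$ on $C$. If both agents' distributions are in $C$, their expected reward is at most $16m/d^2<1$.

We claim that

$$\text{if }p\in C,\text{ and either }b\le T_0\text{ or }p(1)\ge1/T_0,\text{ then }k(p,b)\in C.\tag{11}$$

Suppose instead that $k=k(p,b)$ violates (10). Put $\xi=bp$ and $z=2m\xi_m$. Since $k(j)\ge k(m-1)$ for all $j$, we have $k(m)>2k(m-1)$. Thus (7) with $j=m-1$ gives $z>\ln2$. For $j\le h$ we have $k(m)>w_jk(j)$, so (7) also gives

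$$\sum_{j<l<m}(l-j)\xi_l\le2\ln T_j+z\le4z\ln T_j.\tag{12}$$

We use (12) to bound $\sum_{l<m}w_l\xi_l$ in three parts. First take $j=h$. Since $d(d-1)\ge80m\ln m$,

$$\sum_{h<l<m}w_l\xi_l\le\frac{32z\ln m}{d(d-1)}\le\frac{2z}{5m}.$$

Next, for $1\le l\le h$, taking $j=l-1$ gives $\xi_l\le4zT_l$. As $T_{l-1}\ge2T_l$,

$$\sum_{l=1}^hw_l\xi_l\le4z\sum_{l=1}^h\frac1{T_l}\le\frac{8z}{m^2}.$$

Finally, the assumption in (11) gives $\xi_0\le b\le T_0\max\{1,\xi_1\}\le4zT_0T_1$. Since $T_0\ge T_1^2$, it follows that $w_0\xi_0\le4z/T_1\le4z/m^2$.

But $p$ satisfies (10), so

$$\frac z{2m}=\xi_m\le\sum_{l<m}w_l\xi_l\le\frac{2z}{5m}+\frac{12z}{m^2}<\frac z{2m}.$$

This contradiction proves (11).

At the time $t$ in the theorem some agent's distribution is outside $C$. As $C$ is convex, there is a first time $s<t$ at which some response $k(q_{-i}^s,b_i^s)$ is outside $C$, and both distributions are still in $C$ at time $s$. By (11),

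$$b_i^s>T_0>\mathrm{tow}(h)\qquad\text{and}\qquad q_{-i}^s(1)<e^{-T_1}.$$

If the step sizes are at most $1/2$, then $q_{-i}^s(1)\ge2^{-s}/(2m+2)$. Hence $s\ln2>T_1-\ln(2m+2)\ge T_1\ln2$, and $t>s>T_1\ge\mathrm{tow}(h)$. □

The theorem includes alternating updates, since a step size may be zero. Rescaling the rewards to $[-1,1]$ only rescales the temperatures, so it does not affect the bound on the time.

## 4 Convergence of Probability Collectives to the optimum

Theorem 1 would say little if the optimum were unreachable, since any local method can be trapped by a local maximum. We now show that it is reached. We start with a general class of cooling schedules and then specialise to (3).

**Theorem 2.** *In the game (5), suppose that the agents have the same distribution at time $t_0$. Suppose that for $t\ge t_0$ they follow (2) with common step sizes and a common inverse temperature $b_t$ satisfying*

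$$\beta\le b_t\le b_{t+1}\le\Big(1+\frac{\alpha^{t+1}}2\Big)b_t,\qquad\alpha^{t+1}b_t\le m^{-3}.\tag{13}$$

*Then $q_i^t(m)\ge1-2/b_t$ whenever $\sum_{n=t_0+1}^t\alpha^n\ge8^{2m+1}\ln b_{t_0}$.*

*Proof.* We first study an auxiliary process in which action $m$ is forbidden. Comparison with it will show that the true process eventually keeps probability at least $1/b_t$ on action $m$. We then show that action $m$ displaces the other actions one at a time.

The agents keep a common distribution $q$. We drop the time index, write $\alpha=\alpha^{t+1}$, and mark values at time $t+1$ with a prime. Put $\xi=bq$, $v=bk(q,b)$, $\lambda=b'/b$ and $\sigma=\lambda(1-\alpha)$. Then (2) and (13) give

$$\xi'=\sigma\xi+\lambda\alpha v,\qquad1\le\lambda\le2,\qquad1-\alpha\le\sigma\le1-\alpha/2.\tag{14}$$

Let $L_t=\ln b_{t_0}+\sum_{n=t_0+1}^t\alpha^n$, so that $b_t\le e^{L_t}$. We say that a statement holds *from stage $n$* if it holds at all $t\ge t_0$ with $L_t\ge8^n\ln b_{t_0}$. We will repeatedly use the following fact about a real sequence $u$ and a constant $A\ge1$:

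$$\begin{gathered}\text{if }u\le b^3\text{ and }u'\le\max\{A,(1-\alpha/2)u\}\text{ from stage }n,\\\text{then }u\le A\text{ from stage }n+1.\end{gathered}\tag{15}$$

To see this, let $s\ge t_0$ be the first time with $L_s\ge8^n\ln b_{t_0}$. For $t\ge s$, induction gives

$$u_t\le\max\{A,\exp(3L_s-(L_t-L_s)/2)\}.$$

The exponent is nonpositive once $L_t\ge7L_s$, and $7L_s\le7(8^n\ln b_{t_0}+1)\le8^{n+1}\ln b_{t_0}$.

*The auxiliary process.* Start $q^*$ at time $t_0$ from any distribution on $\{0,\dots,m-1\}$. Update it by $(q^*)'=(1-\alpha)q^*+\alpha k^*$, where $k^*$ is $k(q^*,b)$ conditioned on that set. The vectors $\xi^*=bq^*$ and $v^*=bk^*$ satisfy (14), and $\xi_m^*=v_m^*=0$.

For $0\le j<m$ put

$$x_j=\sum_{l\ge j}\xi_l^*,\qquad y_j=\sum_{l\ge j}v_l^*,\qquad c_j=m^{3(2^j-1)}.$$

Define iterated logarithms by $z_0=b$ and $z_j=\ln z_{j-1}$, and let $M=\exp(e^m)$. Then $c_j\le M$, and $b\ge\beta$ gives $z_j\ge e^M\ge M^2$. We prove by induction on $j$ that

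$$z_j/c_j\le y_j\le c_jz_j\qquad\text{from stage }j.\tag{16}$$

For $j=0$ this holds because $y_0=b$. Let $1\le j<m$, and write

$$z=z_j,\qquad g=z-\ln z,\qquad u=x_j-g,\qquad K=mc_{j-1}.$$

By (6), $v_j^*=v_{j-1}^*e^{-x_j}$, and $v_l^*\le y_l\le mv_l^*$ for all $l<m$. Also $z_{j-1}e^{-x_j}=ze^{-u}$. The induction hypothesis therefore gives, from stage $j-1$,

$$ze^{-u}/K\le y_j\le Kze^{-u}.\tag{17}$$

By (14),

$$u'=\sigma u+\lambda\alpha y_j-\big[(1-\sigma)g+g'-g\big].$$

Here $z/2\le g\le z$ and $0\le g'-g\le\ln\lambda\le\alpha/2$, so the bracket lies between $\alpha z/4$ and $2\alpha z$. By (17), $u\ge\ln(8K)$ implies $u'\le\sigma u$, while $u\le-\ln(8K)$ implies $u'\ge\sigma u$. In all cases

$$|u'-u|\le|x_j'-x_j|+\alpha/2\le2\alpha b+\alpha/2\le1.$$

Hence $|u'|\le\max\{1+\ln(8K),\sigma|u|\}$. As $|u|\le b$, (15) gives $e^{|u|}\le8eK$ from stage $j$. Since $8eK^2\le m^3c_{j-1}^2=c_j$, (17) now proves (16).

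In particular, the quantity $\mu=v_{m-1}^*=y_{m-1}$ satisfies

$$\mu\ge M\qquad\text{from stage }m-1.\tag{18}$$

*The comparison.* Put $\eta=\xi-\xi^*$ and $\Delta=v-v^*$, so that $\eta'=\sigma\eta+\lambda\alpha\Delta$. Consider

$$\Psi=\tfrac12\eta^{\mathsf T}G\eta+\xi_m=m\xi_m^2+\xi_m-\frac12\sum_{j=1}^m\Big(\sum_{l\ge j}\eta_l\Big)^2.\tag{19}$$

Without the reversed entry the quadratic form would be negative semidefinite, as in the stable games of [10]. Thus $\Psi$ can be large only if $\xi_m$ is large. We will show that $\Psi$ is driven upwards.

Up to a constant independent of $j$, $(G\xi)_j$ equals $\ln v_j$. Up to another such constant, $(G\xi^*)_j$ equals $\ln v_j^*$ for $j<m$. Moreover $(G\xi^*)_m=(G\xi^*)_{m-1}$, because $\xi_m^*=0$. Since $\sum_j\Delta_j=0$, the constants cancel in $D=\Delta^{\mathsf T}G\eta+v_m$, and we obtain

$$D=\sum_{j<m-1}\Delta_j\ln\frac{v_j}{v_j^*}+R,\qquad R=(v_{m-1}-\mu)\ln\frac{v_{m-1}}\mu+v_m\ln\frac{v_m}\mu+v_m.$$

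The first term of $R$ is nonnegative and the second is at least $-\mu/e$. If $v_m\ge\mu/2$, this gives $R\ge v_m-\mu/e\ge(\mu+v_m)/12$. If $v_m<\mu/2$, then $v_{m-1}\le v_m$ shows that the first term is at least $(\mu-v_m)\ln2$. In that case $R\ge(\ln2-1/e)\mu+(1-\ln2)v_m$. So in both cases

$$R\ge(\mu+v_m)/12.$$

All entries of $v$ and $v^*$ are at most $b$. Hence $\Delta_j\ln(v_j/v_j^*)\ge\Delta_j^2/b$ for $j<m-1$, and $\Delta_{m-1}^2+\Delta_m^2\le2b(\mu+v_m)\le24bR$. It follows that

$$D\ge\frac\mu{12},\qquad|\Delta^{\mathsf T}G\Delta|\le m(m+1)\sum_j\Delta_j^2\le25m^2bD.$$

Expanding $\Psi'$ and using (13), (14) and (18), we get from stage $m-1$

$$\Psi'\ge\sigma^2\Psi+\sigma\lambda\alpha D-50m^2\alpha^2bD\ge\sigma^2\Psi+\frac{\alpha D}2\ge\sigma^2\Psi+\frac{\alpha M}{24}.$$

Now let $u=M/48-\Psi$. Since $1-\sigma^2\le2\alpha$, we have $u'\le\sigma^2u$. Also $u\le M+2mb^2\le b^3$. By (15), $\Psi\ge M/48-1>m+1$ from stage $m$. Therefore (19) gives

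$$\xi_m\ge1\qquad\text{from stage }m.\tag{20}$$

*The other actions.* We show, for $j=m-1,\dots,0$ in turn, that $3m\xi_j\le\xi_m$ from stage $2m-j$. Suppose this is known for all $l$ with $j<l<m$. From stage $2m-j-1$, (7) and (20) give

$$\ln\frac{v_j}{v_m}\le\frac{m^2}2\cdot\frac{\xi_m}{3m}-m\xi_m\le-\frac m2,$$

so $6mv_j\le v_m$. Thus $u=6m\xi_j-\xi_m\le b^3$ satisfies $u'\le\sigma u$. By (15), $u\le1\le\xi_m$ from stage $2m-j$, as required.

Consequently $q(m)\ge3/4$ from stage $2m$, and (8) gives $\sum_{j<m}v_j\le1/4$. For $u=\sum_{j<m}\xi_j-1$ we then have

$$u'\le\sigma u-(1-\sigma)+\alpha/2\le\sigma u.$$

A last use of (15) gives $b(1-q(m))\le2$ from stage $2m+1$. □

We can now determine the convergence time of the algorithm of [2] in this game.

**Theorem 3.** *In the game (5), let both agents start from the uniform distribution and the same $b^0>0$. Let them follow (2) and (3) with step sizes satisfying (4).*

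1. *The process converges to the optimum $(m,m)$.*
2. *Its expected reward is less than 1 at all times $t\le\mathrm{tow}(h)$. At some later time, each agent can gain at least $m/9$ by deviating.*
3. *If $m$ is large enough in terms of $a,\gamma,\epsilon$ and $b^0$, then $q_i^t(m)\ge1-2/\beta$ for all $t\ge\mathrm{tow}(H+1)$.*

*Proof.* By symmetry the agents share a distribution $q^t$ and an inverse temperature $b_t$. We check (13). Put $\delta=\gamma r$. Since $0\le S(q^t)\le\ln(m+1)\le r/6$, rule (3) reads

$$b_{t+1}=b_t+\frac{f_t}{b_t^2},\qquad\tfrac56\delta\le f_t\le\delta.$$

Cubing gives $b_{t+1}^3\ge b_t^3+3f_t$, so $b_t^3\ge\frac52\delta t$. Hence $b_{t+1}-b_t\le\delta^{1/3}t^{-2/3}$ for $t\ge1$, and $b_t\le b_1+3(\delta t)^{1/3}$. For $t\ge8$ it follows that

$$\frac{b_{t+1}}{b_t}-1\le\frac2{5t}\le\frac{\alpha^{t+1}}2,\qquad\alpha^{t+1}b_t\le(b_1+3\delta^{1/3})\,t^{1/3-a}.$$

So (13) holds from some time $t_0$ on. As $b_t\to\infty$ and $\sum_t\alpha^t=\infty$, Theorem 2 proves part 1.

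For fixed parameters, $\delta=\Theta(m)$ and $b_1=O(m)$. For large $m$ we may therefore take $t_0=\lceil\beta^4\rceil$, and then $b_{t_0}\le t_0$. By (4),

$$\sum_{n=t_0+1}^t\alpha^n\ge\ln\frac{t+2}{t_0+2}.$$

Theorem 2 thus applies once $\ln t\ge5(8^{2m+1}+1)\ln\beta$. By (9) this holds for $t\ge e^\beta=\mathrm{tow}(H+1)$, which proves part 3.

The first statement of part 2 follows from Theorem 1. For the second, take the first time $t$ at which $y=1-q^t(m)$ is at most $1/3$. This time exists by part 1 and exceeds $\mathrm{tow}(h)$ by Theorem 1. Since $\alpha^t\le1/2$, we have $y\ge1/6$. Against $q^t$, action $m$ earns at least $m(1-2y)$ and every other action earns at most 0. Switching to action $m$ therefore gains at least $my(1-2y)\ge m/9$. □

Theorem 3 assumes that the two agents start identically. With a different schedule the optimum can be approached from any initial state, so Theorem 1 bounds a finite time for all the initial states it covers.

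**Theorem 4.** *In the game (5), let the agents follow (2) with step sizes satisfying (4). Put $\tau=\lceil e^{\beta^2}\rceil$, and set $b_i^t=0$ for $t<\tau$ and $b_i^t=\beta$ for $t\ge\tau$. Then, from any pair of initial distributions, $q_i^t(m)\ge1-3/\beta$ for both agents and all $t\ge\mathrm{tow}(H+2)$.*

*Proof.* We compare the process with the one in which both agents start from the uniform distribution. Let $\rho_t$ be the larger of the two agents' $\ell^1$ distances from that process. The response at $b=0$ is uniform, so (4) gives $\rho_\tau\le2/(\tau+1)$.

Put $\Lambda=8^{2m+1}\ln\beta$, and let $t_1$ be the first time with $\sum_{n=\tau+1}^{t_1}\alpha^n\ge\Lambda$. By (4) and (9),

$$t_1\le(\tau+2)e^\Lambda\le e^{2\beta^2}\le\mathrm{tow}(H+2).$$

Since $\beta\tau^{-1/3}\le m^{-3}$, Theorem 2 applies to the comparison process with $t_0=\tau$. At time $t_1$ that process gives action $m$ probability at least $1-2/\beta$.

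Differentiating (1) shows that $\|k(p,\beta)-k(\tilde p,\beta)\|_1\le2m\beta\|p-\tilde p\|_1$. Hence $\rho_{t+1}\le(1+2m\beta\alpha^{t+1})\rho_t$, and (9) gives

$$\rho_{t_1}\le2\exp\big(-\beta^2+2m\beta(\Lambda+1)\big)\le2e^{-\beta^2/2}\le1/\beta.$$

Thus $q_i^{t_1}(m)\ge1-3/\beta$ for both agents. By (8), every later update preserves these inequalities. □

The theorem of [2] is stated for the set of local maxima. A small change to the game makes even the first approach to that set take a tower of steps. Give each action a sign $\theta\in\{-1,1\}$, and define

$$\tilde G\big((j,\theta),(l,\theta')\big)=\begin{cases}m&\text{if }j=l=m,\\G(j,l)+\theta\theta'&\text{otherwise.}\end{cases}$$

**Corollary 5.** *Run the algorithm on $\tilde G$ with the initial conditions and step sizes of Theorem 3. It converges to a global maximum. However, for every local maximum $(\bar q_1,\bar q_2)$ of $E_q(\tilde G)$ and every $t\le\mathrm{tow}(h)$, the total variation distance between $q_i^t$ and $\bar q_i$ exceeds $0.49$ for both agents.*

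*Proof.* By induction the two signs of each action remain equally likely, and the unsigned distributions follow (2) for $G$. In (3), $r$ is doubled and the entropy is at most $\ln(2m+2)$, which is less than a sixth of the new $r$. So the proof of Theorem 3 applies unchanged and gives convergence to a global maximum.

At a local maximum, consider small changes of the two distributions within their supports. Each change can be made with either sign, so the linear and bilinear terms in the change of reward must vanish. Hence $\tilde G$ is constant on the product of the supports.

For $j<m$, the actions $(j,1)$ and $(j,-1)$ earn different rewards against every action. Thus $\bar q_i$ gives at least one of them probability zero. By Theorem 1, for $t\le\mathrm{tow}(h)$ the distribution $q_i^t$ therefore has mass at least $(1-4/d)/2>0.49$ outside the support of $\bar q_i$. □

The results also apply to the exponential weights algorithm studied in [7]. With $\alpha^t=1/(t+1)$ and a uniform start, the responses $k(q_{-i}^t,b_i^t)$ are exactly its iterates for the learning rates $b_i^t/(t+1)$. The proof of Theorem 1 keeps these responses in $C$ until time $\mathrm{tow}(h)$, whatever the learning rates. For the rates $(t+1)^{-c}$ with $1/2<c<1$, condition (13) eventually holds, so Theorem 2 and (8) show that the iterates converge to $(m,m)$. In this range, exponential weights needs a tower of height $m-o(m)$ to approach its own limit in the game (5).
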